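# Continuous Index Learning at the Intrinsic Rate, at Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb R^D$ has a continuous index of dimension $d$ if it is constant along affine fibres of codimension $d$ whose direction changes from point to point. The main example is a function of the projection onto an unknown manifold. We prove that if the function is $s$-Hölder and the direction is Lipschitz, then the function can be estimated at all interior points simultaneously with error $n^{-s/(2s+d)}$, up to logarithms. This is the optimal exponent even for a known linear index. The result holds for every $s>0$, puts no condition on the gradient or Hessian, and asks only positive reach of the manifold. The design density may be unknown when $s>\max(1,d/2)$. For $s>1$ and $2s\ne d$, we also find the minimax integrated risk up to constants, jointly in $n$ and $D$. Finally, we show that without regularity of the direction, the pointwise rate can be the ambient one.

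## 1 Problem and approach

Covariates often scatter around a low-dimensional manifold $\mathcal M$, while the response depends only on the nearest point $\pi(x)\in\mathcal M$. The regression function $f=g\circ\pi$ is then constant on each normal fibre. Kokot et al. (2026) call this the *supervised noisy manifold hypothesis*, and call the estimation problem *continuous index learning*.

Their goal is to estimate $f(x^*)$ at a given point. If the fibre through $x^*$ were known, one could smooth over a slab of width $h$ around it. The slab has volume about $h^d$, so the squared error would be $n^{-2s/(2s+d)}$. For their Local EGOP recursion, Kokot et al. state the rate $n^{-4/(2d+5)}$. They assume that $f\in C^4$, that the Hessian has rank $2d$, and that accurate gradient outer products are available. Curvature costs them half a dimension, and they ask whether this loss can be removed. We show that curvature costs nothing in the minimax exponent.

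The difficulty is to choose between candidate fibres. Two slabs through $x^*$ can give different answers. Their intersection is safe to use, but its volume can be $h^{2d}$, which doubles the effective dimension. For a linear index one smooths along both candidates and uses the fact that the two smoothers commute. Curvature breaks this argument. A step $b$ away from the fibre tilts the fibre by about $|b|$, so a further step $a$ in the old direction moves the index by about $|a||b|$.

We build, for any two candidates, one signed kernel that has small bias if *either* is correct and has nearly the variance of a single slab. To do so, we deform one slab into the other through boxes of volume about $h^d$, using only steps with $|a||b|\lesssim h$. A minimum of maxima of the resulting smoothers estimates $f(x^*)$ without identifying the fibre.

We prove the following.

1. The intrinsic rate is attained uniformly over query points, for every smoothness (Theorem 1).
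2. Along each fibre, the transverse derivatives of $f$ are rational functions of bounded degree, although the index is only Lipschitz (Lemma 1). This is what makes $s>1$ possible.
3. The minimax integrated risk has an explicit dependence on $D$, and the dependence disappears when $2s<d$ (Theorem 2).
4. Having a flat fibre through every point is not sufficient by itself (Theorem 3).

## 2 Background and Related Work

Most guarantees for functions of a manifold projection concern integrated error. Cloninger and Klock (2021) obtain the intrinsic rate with deep networks for $s\le1$. Wu and Maggioni (2024) treat curves with coarsely monotone links. Hammond (2026) gives entropy bounds that retain a $D$-dimensional term controlled by curvature.

The closest recent result is that of Wu and Maggioni (2026). Their algorithm runs in polynomial time and has integrated risk $n^{-4/(d+4)}$ up to logarithms, with constants polynomial in $D$. It takes $s=2$ and needs at least $d$ response components, with a link whose differential has full rank off a finite set. They also establish the minimax exponent for a broader class at $s=2$, and they dispute the proof of the rate of Kokot et al. Nothing below relies on that proof. An integrated bound does not yield the same rate at a prescribed point.

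Pointwise and uniform estimation are well studied for a linear index. See Goldenshluger and Lepski (2009), who use the commuting smoothers mentioned above, Lepski and Serdyukova (2014), and Serdyukova (2026). For general smooth inner maps, the uniform rates of Juditsky, Lepski and Tsybakov (2009) depend on $D$.

Several ingredients come from elsewhere. Estimating a linear functional over a union of classes by treating the classes in pairs is the approach of Cai and Low (2004) and Juditsky and Nemirovski (2020). Our density-free weights are minimax linear weights, as in Donoho (1994). For two lines in the plane, our kernel is a sparse tensor combination in the sense of Smolyak (1963). Rational behaviour along rulings is classical for developable surfaces (Hartman and Nirenberg, 1959), and the first-order case of Lemma 1 for smooth manifolds is the gradient formula of Kokot et al. The example in Theorem 3 is a continuous relative of a Boolean function of Ambainis (2006).

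## 3 The Min–Max Algorithm

We first construct the *bridge kernel* $K_{V,V'}$ of two $d$-dimensional subspaces $V,V'$, at bandwidth $h\le1/2$.

**Segments.** Put $M=\lceil s\rceil+\lceil s\log_2(1/h)\rceil$. Let $k(z)=\sum_{j\le M}\varphi_j(0)\varphi_j(z)$, where the $\varphi_j$ are the orthonormal Legendre polynomials on $[-1,1]$. Then $\|k\|_\infty\le(M+1)^2$, and $\int kR=R(0)$ for polynomials $R$ of degree at most $M$. For a vector $y$, let $\nu[y]$ be the image of $k(z)\,dz$ under $z\mapsto zy/(8d)$.

**Boxes.** Principal angles split $E=V+V'$ orthogonally into $V\cap V'$ and planes $E_i$. In $E_i$ the two subspaces appear as lines, and the angle between them has sine $\theta_i\in(0,1]$. Choose unit vectors $a_i,b_i,e_i\in E_i$ with $a_i\perp V$, $b_i\perp V'$ and $e_i\in V$. Number the planes so that $\theta_1\ge\dots\ge\theta_r$ are the sines exceeding $h$. Set
$$n_i=\lfloor\log_2(\theta_i/h)\rfloor,\qquad m_i=n_i-n_{i+1}\qquad(i\le r,\ \ n_{r+1}=0).$$

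A *state* is a pair $\xi,\zeta\in\mathbb Z_{\ge0}^r$ with $\xi_i+\zeta_i\in\{m_i,m_i+1\}$. Put $\alpha_i=\sum_{j\ge i}\xi_j$ and $\beta_i=\sum_{j\ge i}\zeta_j$. The *box* of the state is the convolution of the following measures:

- $\nu[he]$, for $e$ in an orthonormal basis of $V\cap V'$;
- $\nu[a_i]$ and $\nu[he_i]$, for $i>r$;
- $\nu[2^{-\alpha_i}a_i]$ and $\nu[2^{-\beta_i}b_i]$, for $i\le r$.

**Moves.** A *$\xi$-move* changes $\xi_i$ by one, and is allowed only when $\xi_1=\dots=\xi_{i-1}=0$. A *$\zeta$-move* is defined in the same way.

We define a sequence of moves $\Gamma_i$ that takes $(\xi_j,\zeta_j)$ from $(0,m_j)$ to $(m_j,0)$ for all $j\le i$. The recursion is that of a reflected Gray code. The sequence $\Gamma_0$ is empty. To run $\Gamma_i$, repeat the block

> raise $\xi_i$; run $\Gamma_{i-1}$; lower $\zeta_i$; run $\Gamma_{i-1}$ backwards

$m_i$ times, and then run $\Gamma_{i-1}$ once more. Every move is allowed, and $\Gamma_r$ passes through $\prod_i(2m_i+1)$ states.

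**The kernel.** Let $\mu_0,\dots,\mu_{\rm end}$ be the boxes along $\Gamma_r$. By telescoping,
$$
\bar\mu:=\mu_0+\sum_{\xi\text{-moves}}(\mu_{l+1}-\mu_l)=\mu_{\rm end}-\sum_{\zeta\text{-moves}}(\mu_{l+1}-\mu_l).\tag{1}
$$
The bridge kernel $K_{V,V'}$ is the density on $\mathbb R^D$ of the product of $\bar\mu$ with the uniform law on the ball of radius $1/4$ in $E^\perp$. The first form in (1) will control the bias when $V$ is correct, and the second when $V'$ is correct.

Write $B_\rho$ for the open ball of radius $\rho$ about the origin. We measure the distance between subspaces by the operator norm of the difference of their projectors.

**Algorithm 1.** *Input:* data $(X_i,Y_i)_{i\le n}$, design density $p$, parameters $s,d$, query $x^*\in B_{1/2}$.

1. Set $h=n^{-1/(2s+d)}$. Fix minimal $h^{s+1}$-nets $\mathcal X$ of $B_{1/2}$ and $\mathcal V$ of the $d$-dimensional subspaces. Let $x\in\mathcal X$ be nearest to $x^*$.
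2. For $V,V'\in\mathcal V$, compute $\hat f_{V,V'}=\sum_iw_iY_i$, with $w_i=K_{V,V'}(X_i-x)/(np(X_i))$.
3. Return $\hat f(x^*)=\min_V\max_{V'}\hat f_{V,V'}$, clipped to $[-1,1]$.

The *density-free variant* replaces the weights in step 2 by a minimizer of
$$
\sup_f\Big|\sum_iw_if(X_i)-f(x)\Big|+\Big(\sum_iw_i^2\Big)^{1/2}.\tag{2}
$$
The supremum is over the functions in the class $\mathcal F$ below that admit an index space at $x$ within $h^{s+1}$ of $V$ or of $V'$.

## 4 Theoretical analysis

All proofs are in Appendix A.

### 4.1 Assumptions and Notation

Fix $1\le d<D$ and $s>0$, and put $q=\lceil s\rceil-1$. We write $\|f\|_{C^s}\le1$ if $\|\nabla^jf\|\le1$ for $0\le j\le q$ and $\|\nabla^qf(x)-\nabla^qf(y)\|\le|x-y|^{s-q}$, in operator norm.

The class $\mathcal F$ consists of the functions on $B_{10}$ with $\|f\|_{C^s}\le1$ that admit $d$-dimensional *index spaces* $V_x$, with orthogonal projectors $\Pi_x$, such that for all $x,y\in B_{10}$:

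- **(i)** $\|\Pi_x-\Pi_y\|\le|x-y|/100$;
- **(ii)** if $y$ lies on the *fibre* $L_x=x+V_x^\perp$, then $V_y=V_x$ and $f(y)=f(x)$.

The numerical constants only fix a scale. Any Lipschitz field satisfies (i) after a small ball is magnified.

We observe $Y_i=f(X_i)+\varepsilon_i$. The $X_i$ are independent with law $P$ on $B_1$, and the $\varepsilon_i$ are independent standard Gaussians, independent of the $X_i$. Constants $c,C$ depend only on $d$ and $s$ unless stated otherwise.

**Example 1 (Noisy Manifold).** Let $\mathcal M$ be a compact $d$-dimensional submanifold without boundary, of reach $\tau>0$. Suppose $f=g\circ\pi$ is $C^s$ on a tube of radius less than $\tau$. On that tube $\pi$ is Lipschitz and constant on normal fibres, and the tangent spaces of $\mathcal M$ vary in a Lipschitz way (Federer, 1959; Boissonnat et al., 2019). Take $V_x=T_{\pi(x)}\mathcal M$. On every sufficiently small ball, a rescaled multiple of $f$ lies in $\mathcal F$. Finitely many such balls cover any compact subset of the tube.

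### 4.2 Bias Control along a Fibre

For $x_0\in B_2$ and $|x-x_0|<8$, write $x=x_0+u+v$ with $u\in V_{x_0}$ and $v\perp V_{x_0}$. Expand $f$ in the transverse variable only:
$$
T_{x_0}f(x)=\sum_{j\le q}\frac1{j!}\nabla^jf(x_0+v)[u^{\otimes j}].
$$
This expression depends on $x_0$ only through its fibre. By Taylor's theorem,
$$
|f(x)-T_{x_0}f(x)|\le\operatorname{dist}(x,L_{x_0})^s.\tag{3}
$$
Hölder smoothness alone gives the coefficients little regularity in $v$. The neighbouring fibres give much more. Call a polynomial *simple* if it has degree at most $C$ and depends on at most $C$ linear forms.

**Lemma 1 (Rational Expansion).** *Let $f\in\mathcal F$ and $x_0\in B_2$. Then $T_{x_0}f=R/Q$ for simple polynomials $R,Q$, with $c\le|Q|\le C$ on the complex ball of radius $10$ about $x_0$.*

The remainder in (3) obeys a product bound.

**Lemma 2 (Mixed Smoothness).** *Let $f\in\mathcal F$, $x_0\in B_1$ and $|x-x_0|\le1/2$. Put $W=\operatorname{dist}(x,L_{x_0})$, and let $a\perp V_{x_0}$ with $|a|\le1/2$. On $[-1,1]$, the function*
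$$z\mapsto(f-T_{x_0}f)(x+za)$$
*is within $C(|a|W)^s$ of a polynomial of degree at most $\lceil s\rceil$.*

The rule for moves in Section 3 keeps $|a|W$ of order at most $h$.

**Proposition 1 (Bridge Kernel).** *Let $\Lambda=C\log_2^C(1/h)$. The kernel $K=K_{V,V'}$ is supported in $B_{1/2}$, and satisfies $\|K\|_1\le\Lambda$ and $\|K\|_\infty\le C_D\Lambda h^{-d}$. If $f\in\mathcal F$, $x\in B_{1/2}$, and $V_x$ is within $h^{s+1}$ of $V$ or of $V'$, then*
$$
\Big|\int K(y)f(x+y)\,dy-f(x)\Big|\le\Lambda h^s.
$$

### 4.3 The Size of the Class

Describing a Lipschitz field of index spaces to accuracy $\epsilon$ takes about $\epsilon^{-d}$ bits. For $s>1$, far fewer are needed to describe $f$. Write $\mathcal N$ for covering numbers.

**Proposition 2 (Entropy).** *Let $s>1$ and $2s\ne d$. For every probability measure $\mu$ on $B_1$ and every $0<\epsilon<1$,*
$$
\log\mathcal N(\epsilon,\mathcal F,L^2(\mu))\le C\,\epsilon^{-d/s}\min(D,\epsilon^{-2})^{(1-d/(2s))_+}.
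$$

### 4.4 Convergence at the Intrinsic Rate

**Theorem 1 (Uniform Intrinsic Rate).** *Suppose $P$ has a density with $0<p_0\le p\le p_1$ on $B_1$. For every $s>0$ and $n\ge2^{2s+d}$, Algorithm 1 satisfies*
$$
\sup_{f\in\mathcal F}\ \mathbb E\sup_{x\in B_{1/2}}|\hat f(x)-f(x)|^2\le C'(\log n)^C\,n^{-2s/(2s+d)}.
$$
*If $s>\max(1,d/2)$, the density-free variant satisfies the same bound. Conversely, at each fixed $x\in B_{1/2}$, every estimator has worst-case mean squared error at least $c'n^{-2s/(2s+d)}$. The constants $c',C'$ may also depend on $D,p_0,p_1$.*

For $f\in C^4$, as in Kokot et al., the rate is $n^{-8/(d+8)}$ up to logarithms. Lipschitz continuity of $f$ already gives $n^{-4/(2d+4)}$, which removes the extra half dimension. Critical points and changes in Hessian rank need no special treatment.

For integrated error we can remove the logarithms and all conditions on the design, and follow the ambient dimension exactly.

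**Theorem 2 (High-Dimensional Noise).** *Let $s>1$ and $2s\ne d$. For all $D>d$ and $n\ge2$,*
$$
\inf_{\hat f}\ \sup_P\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_{L^2(P)}^2\ \asymp\ n^{-\frac{2s}{2s+d}}\,\min(D,\sqrt n)^{\frac{(2s-d)_+}{2s+d}},
$$
*where $P$ ranges over all laws on $B_1$ and the constants depend only on $d$ and $s$. The lower bound already holds for functions of the projection onto a smooth manifold.*

When $2s<d$, the ambient dimension has no effect on the order of the risk. When $2s>d$, it costs the factor $D^{(2s-d)/(2s+d)}$, until the risk levels off at $n^{-1/2}$ for $D\ge\sqrt n$.

Some link between the directions of nearby fibres is needed in Theorem 1.

**Theorem 3 (Discontinuous Index).** *Let $s\le1$, $m\ge2$, $D=4m$ and $d=3m+1$, and let $P$ be uniform on $B_1$. Consider the functions with $\|f\|_{C^s}\le1$ such that every point lies on an affine subspace of codimension $d$ on which $f$ is constant. Over this class, the minimax mean squared error at the origin is at least $c\,n^{-2s/(2s+D)}$.*

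## 5 Discussion and Future Work

An unknown curved index permits the same pointwise exponent as a known linear one. The manifold need not be estimated, and need not even be identifiable. The estimator achieves this by combining many localizations with signs, where Local EGOP selects a single one.

Several questions remain. Algorithm 1 takes time $n^{O(dD)}$, so it is a statistical benchmark and is not practical in high dimension. We have not determined the power of the logarithm in Theorem 1, or whether the density must be known when $s\le\max(1,d/2)$. Theorem 2 omits $s\le1$ and the boundary case $2s=d$. Index fields that are continuous but not Lipschitz lie between Theorems 1 and 3, and their pointwise rate is open.

## Appendix A: Proofs

### A.1 Bias Control along a Fibre

**Proof of Lemma 1.** Sums and products of simple polynomials are simple after $C$ is enlarged, which we do boundedly many times. For fixed $C$, simple polynomials are closed under pointwise limits on an open set. Indeed, $R$ depends on at most $C$ linear forms exactly when the linear map $y\mapsto\partial_yR$ has rank at most $C$.

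Suppose first that $x\mapsto\Pi_x$ is differentiable at $x_0$, and write $V=V_{x_0}$. For small $t\in V$, the space $V_{x_0+t}^\perp$ is the graph of a linear map $A(t):V^\perp\to V$. The map $A$ vanishes at $0$ and is differentiable there. Define $S(v):V\to V$ and $\Delta$ by
$$S(v)e=\lim_{\tau\to0}A(\tau e)v/\tau,\qquad\Delta(v)=\det(I+S(v)).$$
Then $S$ is linear and $\|S(v)\|\le|v|/100$. Hence $\Delta$ is simple, and $0.8^d\le|\Delta|\le1.2^d$ for complex $|v|\le10$.

Let $c_j(v)$ be the restriction of $\nabla^jf(x_0+v)/j!$ to $V$. For $e\in V$, $|v|<8$ and small $\tau$, property (ii) gives
$$f\big(x_0+v+\tau e+A(\tau e)v\big)=f(x_0+\tau e).$$
Expanding the left side at $x_0+v$, we obtain for $1\le j\le q$
$$
c_j(v)\big[(e+S(v)e)^{\otimes j}\big]=\lim_{\tau\to0}\tau^{-j}\Big(f(x_0+\tau e)-\sum_{i<j}c_i(v)\big[(\tau e+A(\tau e)v)^{\otimes i}\big]\Big).\tag{4}
$$

We claim that $\Delta^{N_j}c_j$ has simple entries, where $N_j=j(j+1)/2$. This holds for the constant $c_0$. Suppose it holds below $j$. For each $\tau$, the vector $\tau e+A(\tau e)v$ has $d$ components, each affine in $v$. So $\Delta^{N_{j-1}}$ times the expression under the limit in (4) is simple, with $C$ independent of $\tau$. Its limit is therefore simple.

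Boundedly many vectors $e$ determine a symmetric $j$-form on $V$. Thus the pullback of $\Delta^{N_{j-1}}c_j(v)$ by $I+S(v)$ has simple entries. Composing with the adjugate of $I+S(v)$ in each argument proves the claim. The lemma follows with $Q=\Delta^{N_q}$.

For general $x_0$, Rademacher's theorem gives points of differentiability $x_l\to x_0$. By continuity, $T_{x_l}f\to T_{x_0}f$ pointwise. The denominators have bounded degree and are uniformly bounded on a ball, so they converge along a subsequence. The numerators then converge as well. Both limits are simple, and the bounds on the denominator persist. ∎

**Lemma 3 (One Variable).** *Let $G=R/Q$ be a rational function of one variable, with $\deg R\le C$ and $c\le|Q|\le C$ on the complex disc $|z|\le\rho$. Suppose $|G|\le\eta$ on $[-\rho,\rho]$. For every $m$ and $|z|\le\rho/2$, the Taylor polynomial of degree $m$ at $0$ differs from $G(z)$ by at most $C\eta(|z|/\rho)^{m+1}$.*

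**Proof.** We have $|R|\le C\eta$ on $[-\rho,\rho]$. By rescaling and equivalence of norms on polynomials of bounded degree, $|R|\le C\eta$ on the disc. Hence $|G|\le C\eta$ there. Sum Cauchy's estimates for the Taylor coefficients. ∎

**Proof of Lemma 2.** Assume $a\ne0$. Let $y_0$ be the projection of $x$ on $L_{x_0}$, so that $T_{y_0}f=T_{x_0}f$. Put $y_j=x+2^{-j}(y_0-x)$, and let $J$ be the largest integer with $2^{-J}\ge|a|$. Then
$$
f-T_{x_0}f=(f-T_{y_J}f)+\sum_{j<J}G_j,\qquad G_j=T_{y_{j+1}}f-T_{y_j}f.
$$
Since $\Pi_{y_0}a=0$ and $|y_j-y_0|\le W$, property (i) gives
$$\operatorname{dist}(x+za,L_{y_j})\le2^{-j}W+|z||a|W.$$
By (3), the term $f-T_{y_J}f$ is at most $C(|a|W)^s$ at $x+za$ for $|z|\le1$.

For $j<J$, put $\rho_j=2^{-j}/|a|\ge2$. By (3) again, $|G_j(x+za)|\le C(2^{-j}W)^s$ for real $|z|\le\rho_j$. Lemmas 1 and 3 show that on $[-1,1]$ this function is within
$$C(2^{-j}W)^s(2^j|a|)^{\lceil s\rceil+1}$$
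of a polynomial of degree $\lceil s\rceil$. These errors increase geometrically in $j$, and their sum is at most $C(|a|W)^s$. ∎

**Proof of Proposition 1.** The constants in $\Lambda$ may increase from line to line.

*Size.* Each box is a convolution of $\dim E\le2d$ measures $\nu[y]$ with $|y|\le1$. So it is supported within distance $1/4$ of the origin and has total variation at most $\Lambda$. In every state,
$$n_i\le\alpha_i+\beta_i\le n_i+d.\tag{5}$$
The two generating vectors in $E_i$ span area $\theta_i2^{-\alpha_i-\beta_i}\ge2^{-d}h$ if $i\le r$, and area $h$ if $i>r$. The number of planes is $d-\dim(V\cap V')$. The generating vectors therefore span volume at least $ch^d$ in $E$, and the box has density at most $\Lambda h^{-d}$ in absolute value. There are at most $(1+2\log_2(1/h))^d$ boxes. This proves the claims about the support and norms of $K$.

*The rational part.* Let $x_0\in B_1$ satisfy $V_{x_0}=V$. We show that
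$$\Big|\int f(x_0+y)\,d\bar\mu(y)-f(x_0)\Big|\le\Lambda h^s.\tag{6}$$
Every box integrates a polynomial of degree at most $M$ to its value at $0$. By (1), so does $\bar\mu$. Apply Lemma 3 with $\rho=1$ on each real line through $x_0$. It shows that on $|y|\le1/4$, the function $T_{x_0}f(x_0+y)$ is within $C2^{-M}\le Ch^s$ of its Taylor polynomial of degree $M$. Its integral against $\bar\mu$ is therefore within $\Lambda h^s$ of $f(x_0)$.

*The remainder.* Put $f^\circ(y)=(f-T_{x_0}f)(x_0+y)$. By (5), the vector $2^{-\beta_i}b_i$ projects onto $V$ with length
$$\theta_i2^{-\beta_i}\le2h\,2^{n_i-\beta_i}\le2h\,2^{\alpha_i}\le2h\,2^{\alpha_1}.$$
Every other generating vector projects with length at most $h$. So on the support of a box, or of the convolution of any subset of its factors,
$$\operatorname{dist}(x_0+y,L_{x_0})\le Ch\,2^{\alpha_1}.\tag{7}$$
The initial state has $\alpha_1=0$, a convention we also use when $r=0$. By (3) and (7), $|\int f^\circ d\mu_0|\le\Lambda h^s$.

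Consider a $\xi$-move at coordinate $i$. Both before and after it, $\alpha_1=\dots=\alpha_i$. The only factors that change are $\nu[2^{-\alpha_1}a_j]$ for $j\le i$. In either box, delete these factors one at a time. Each deleted factor lies along a direction orthogonal to $V$, and $k$ reproduces polynomials of degree $\lceil s\rceil$. By Lemma 2 and (7), each deletion changes the integral of $f^\circ$ by at most
$$\Lambda\big(2^{-\alpha_1}\cdot h2^{\alpha_1}\big)^s=\Lambda h^s.$$
After the deletions the two measures coincide. Hence $|\int f^\circ\,d(\mu_{l+1}-\mu_l)|\le\Lambda h^s$ for every $\xi$-move. The first form in (1) now gives (6).

If instead $V_{x_0}=V'$, exchange $(a,\alpha,\xi)$ with $(b,\beta,\zeta)$ in the planes $i\le r$. The other generating vectors project onto $V'$ with length at most $h$, because $\theta_i\le h$ for $i>r$. The final state has $\beta_1=0$, and the second form in (1) gives (6).

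*Conclusion.* Suppose $V_x\in\{V,V'\}$. For $v\in E^\perp$ with $|v|\le1/4$, the point $x_0=x+v$ lies on $L_x$. Averaging (6) over $v$ proves the bias bound.

If $V_x$ is only within $h^{s+1}$ of one of the two spaces, choose an orthogonal map $O$ carrying that space to $V_x$, with $\|O-I\|\le2h^{s+1}$. The image of $K$ under $O$ is a bridge kernel of $(OV,OV')$, to which the bound applies. Finally, $|f(x+Oy)-f(x+y)|\le Ch^s$ on the support of $K$. ∎

### A.2 The Size of the Class

**Proof of Proposition 2.** We encode $f$ by a program that locates the fibre of its input at successively finer scales, adding one correction at each scale.

*Affine functions.* Let $0<\delta<1$ and $0<\gamma\le1$. In $L^2$ of any probability measure on $B_1$, the linear forms of norm at most one form an ellipsoid with semi-axes $\sigma_i$, where $\sum\sigma_i^2\le1$. The number $D'$ of axes exceeding $\delta$ is at most $D$. Discard the other axes. A volume comparison and the AM–GM inequality give a $2\delta$-net of size at most
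$$\prod_{\sigma_i>\delta}\frac{3\sigma_i}\delta\le\Big(\frac9{D'\delta^2}\Big)^{D'/2}.$$
Since $\log y\le y^\gamma/\gamma$, affine functions with bounded slope and intercept have $\delta$-entropy at most
$$C_\gamma D^{1-\gamma}\delta^{-2\gamma}.\tag{8}$$

*Coordinates.* Fix $f$, identify $V_0$ with $\mathbb R^d$, and write $x=u+v$ with $u\in V_0$ and $v\perp V_0$. For $y\in B_2$, the space $V_y^\perp$ is the graph of
$$A(y)=-(\Pi_0\Pi_y|_{V_0})^{-1}\Pi_0\Pi_y|_{V_0^\perp}.$$
By (i), $A$ is $1/50$-Lipschitz, and $A(0)=0$. The fibre through $x\in B_1$ meets $V_0$ at $t(x)=u-A(x)v$. We have $|t(x)|<3/2$ and $A(t(x))=A(x)$.

For $t\in V_0\cap B_{3/2}$, put $\ell_t(x)=u-t-A(t)v$. Then $\operatorname{dist}(x,L_t)\le|\ell_t(x)|$. For $x\in B_1$ we have $\ell_t(x)=t(x)-t+(A(t(x))-A(t))v$, so
$$\tfrac12|t(x)-t|\le|\ell_t(x)|\le\tfrac32|t(x)-t|.\tag{9}$$

*A layered graph.* Let $h_j=2^{-j}$. For $j\ge1$, fix a maximal $h_j$-separated subset $\mathcal T_j$ of the ball of radius $3/2$ in $\mathbb R^d$. Join $t\in\mathcal T_j$ to $t'\in\mathcal T_{j+1}$ when $|t-t'|\le12h_j$. Let $\mathcal T_0$ consist of a root $*$, joined to all of $\mathcal T_1$, with $\ell_*=0$ and $T_*f=0$. Out-degrees are bounded, and at most $C2^{jd}$ edges leave level $j$.

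For an edge $e=(t,t')$ leaving level $j$, set
$$m_e=\ell_{t'}-\ell_t,\qquad G_e=T_{t'}f-T_tf.$$
The affine map $m_e$ has slope and intercept at most $Ch_j$. Every affine function of $x$ is an affine function of $\ell_{t'}(x)$ and one linear form in $v$. By Lemma 1 we may therefore write
$$G_e(x)=h_j^s\,H_e\big(\ell_{t'}(x)/h_j,\ z_e(x)\big).$$
Here $z_e(x)$ lists the coordinates of $v$ along boundedly many orthonormal vectors, and $H_e$ is rational of bounded degree.

Let $\mathcal K=\{(y,z):|y|\le3,\ |z|\le1\}$. Each point of $\mathcal K$ arises from an $x$ with $|v|\le1$. This $x$ is within distance less than $8$ of $t$ and $t'$, and within $Ch_j$ of both fibres. At the root, only $t'$ matters. By (3), $|H_e|\le C$ on $\mathcal K$, and by Lemma 1 its denominator has modulus between $c$ and $C$ there. Such rational functions form a uniformly Lipschitz family on $\mathcal K$, with uniform $\delta$-entropy at most $C\log(2/\delta)$.

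*The program.* Fix a depth $J$ and accuracies $\delta_j\in(0,1)$. On input $x$, the program starts at $t_0=*$ with $\tilde\ell_0=0$. Suppose the code for levels below $j$ has been chosen, so that the map $x\mapsto t_j(x)$ is determined. For each edge $e$ leaving $t\in\mathcal T_j$, record:

- affine approximations $\tilde m_e$ and $\tilde z_e$, with errors $h_j\delta_j$ and $\delta_j$ in $L^2(\mu(\,\cdot\mid t_j=t))$, taken to be zero if the conditioning event is null;
- a bounded approximation $\tilde H_e$, with uniform error $\delta_j$ on $\mathcal K$.

The conditional measures depend only on the earlier code. By (8), the logarithm of the number of choices at level $j$ is at most
$$C_\gamma\,2^{jd}D^{1-\gamma}\delta_j^{-2\gamma},\tag{10}$$
and $\gamma$ may be chosen separately at each level.

The program follows the edge $e$ from $t_j$ that minimizes $|\tilde\ell_j+\tilde m_e(x)|$, and sets $\tilde\ell_{j+1}=\tilde\ell_j+\tilde m_e(x)$. It projects $(\tilde\ell_{j+1}/h_j,\tilde z_e(x))$ onto $\mathcal K$, evaluates $h_j^s\tilde H_e$ there, and adds the result to its output. Call the final output $\tilde f(x)$.

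*Error.* Define
$$U_j(x)=\sum_{i\le j}\ \max_{e\text{ leaving }t_i(x)}\big(|m_e-\tilde m_e|+h_i|z_e-\tilde z_e|\big)(x).$$
Bounded out-degree gives $\|U_j\|_{L^2(\mu)}\le C\sum_{i\le j}h_i\delta_i$. By telescoping, $\tilde\ell_j+\tilde m_e(x)$ is within $U_j(x)$ of $\ell_{t'}(x)$ for every edge $e=(t_j,t')$.

Suppose $U_i(x)\le h_i$ for all $i\le j$. We claim that
$$|\ell_{t_{j+1}}(x)|\le5.5\,h_{j+1},\qquad|t_{j+1}-t(x)|\le11\,h_{j+1}.$$
By induction, the point $t'\in\mathcal T_{j+1}$ nearest to $t(x)$ is joined to $t_j$. By (9), $|\ell_{t'}(x)|\le1.5h_{j+1}$. The chosen edge is worse by at most $2U_j(x)\le4h_{j+1}$. This gives the first bound, and (9) gives the second. In this case the true argument of $H_e$ lies in $\mathcal K$, and the term added at step $j$ differs from $G_e(x)$ by at most $Ch_j^s(\delta_j+U_j(x)/h_j)$.

Suppose instead that $j$ is the first index with $U_j(x)>h_j$. The earlier steps still give $|f(x)-T_{t_j}f(x)|\le Ch_j^s$. The terms added from step $j$ onward total at most $Ch_j^s$, and $h_j^s\le h_j^{s-1}U_j(x)$.

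In all cases,
$$|f-\tilde f|\le Ch_J^s+C\sum_{j<J}\big(h_j^s\delta_j+h_j^{s-1}U_j\big).\tag{11}$$

*Choice of accuracies.* Let $J$ be least with $h_J^s\le\epsilon$. Fix $0<\eta<\min(s-1,|s-d/2|)$, and for a level $j_*$ set
$$\delta_j=\epsilon\,h_j^{-s}\,2^{-\eta|j-j_*|}.$$
The sequence $h_j\delta_j$ increases geometrically, so $\|U_j\|_{L^2(\mu)}\le Ch_j\delta_j$. Then (11) gives $\|f-\tilde f\|_{L^2(\mu)}\le C\epsilon$. It remains to sum (10).

- If $2s<d$, take $j_*=J$ and $\gamma=1$. The last level dominates, and the sum is at most $C\epsilon^{-d/s}$.
- If $2s>d$ and $D\epsilon^2\ge1$, take $j_*=0$ and $\gamma=1$. The first level dominates, and the sum is at most $C\epsilon^{-2}$.
- If $2s>d$ and $D\epsilon^2<1$, choose $j_*$ with $h_{j_*}^s\asymp\sqrt D\,\epsilon$, so that $\delta_{j_*}^{-2}\asymp D$. Take $\gamma=1$ for $j\ge j_*$ and $\gamma=d/(4s+4\eta)$ for $j<j_*$. Level $j_*$ dominates, and the sum is at most $CD2^{j_*d}\le CD^{1-d/(2s)}\epsilon^{-d/s}$.

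Rescaling $\epsilon$ by a constant finishes the proof, and also lets us take the net inside $\mathcal F$. ∎

### A.3 Convergence at the Intrinsic Rate

**Proof of Theorem 1.** Here constants may depend on $D,p_0,p_1$, and $\Lambda$ denotes a constant multiple of a power of $\log n$, with exponent depending only on $d$ and $s$. There are polynomially many triples $(x,V,V')$. Note that $(nh^d)^{-1/2}=h^s$.

Fix a triple and put $G=K_{V,V'}(\cdot-x)/p$. By Proposition 1,
$$P|G|\le\Lambda,\qquad\|G\|_\infty\le\Lambda h^{-d},\qquad PG^2\le\Lambda h^{-d}.$$
Let $P_n$ be the empirical measure and $w_i=G(X_i)/n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, every triple satisfies $P_n|G|\le\Lambda$ and
$$|(P_n-P)(Gf)|\le\Lambda h^s.\tag{12}$$
On this event, $\sum w_i^2\le\|G\|_\infty P_n|G|/n\le\Lambda h^{2s}$. Gaussian tails, conditionally on the design, then give $|\sum w_i\varepsilon_i|\le\Lambda h^s$ for all triples, outside a further event of probability $1/n$.

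For $x\in\mathcal X$, choose $V^*\in\mathcal V$ within $h^{s+1}$ of $V_x$. By Proposition 1, every entry in row $V^*$ and every entry in column $V^*$ of the array $(\hat f_{V,V'})$ is within $\Lambda h^s$ of $f(x)$. Moreover,
$$\min_V\hat f_{V,V^*}\ \le\ \min_V\max_{V'}\hat f_{V,V'}\ \le\ \max_{V'}\hat f_{V^*,V'}.$$
So the output is within $\Lambda h^s$ of $f(x)$. Passing from $x$ to $x^*$ costs at most $h^s$. Because of clipping, the exceptional events contribute $O(1/n)$ to the risk.

*The density-free variant.* We make (12) uniform in $f$. We use two standard bounds for a class with envelope $|G|$ and $Z=\sup_f|(P_n-P)(Gf)|$. If the uniform entropy integral is bounded, then $\mathbb EZ\le C\sqrt{PG^2/n}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). With probability at least $1-e^{-t}$,
$$Z\le2\,\mathbb EZ+C\sqrt{tPG^2/n}+Ct\|G\|_\infty/n$$
(Bousquet, 2002).

Covering $G\mathcal F$ in $L^2(\mu)$ at radius $\epsilon\|G\|_{L^2(\mu)}$ amounts to covering $\mathcal F$ at radius $\epsilon$ under the law proportional to $G^2d\mu$. When $s>\max(1,d/2)$, Proposition 2 bounds this entropy by $C\epsilon^{-d/s}$, whose square root is integrable. Hence $Z\le\Lambda h^s$ for all triples, with probability at least $1-1/n$.

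The weights $G(X_i)/n$ then make (2) at most $\Lambda h^s$, and so does the minimizer. The minimizer depends only on the design, so the Gaussian bound and the row and column argument apply as before.

*Lower bound.* Compare $0$ with $f(y)=ch^s\psi(\Pi(y-x)/h)$, where $\Pi$ is a fixed projector of rank $d$ and $\psi$ is a smooth bump with $\psi(0)=1$. Both lie in $\mathcal F$, and they differ by $ch^s$ at $x$. The Kullback–Leibler divergence between the two samples is at most $Cnh^{2s+d}=C$. The two-point bound (Tsybakov, 2009, Theorem 2.2) applies. ∎

**Proof of Theorem 2.** *Upper bound.* Let $H(\epsilon)$ be the bound in Proposition 2, and put $m=\lfloor n/2\rfloor$. Given a query $X\sim P$, form the list $Z=(X_1,\dots,X_{2m-1},X)$. Write $\|\cdot\|_Z$, $\|\cdot\|_{\rm I}$ and $\|\cdot\|_{\rm II}$ for the empirical norms on the list and on its two halves.

Choose an $\epsilon$-net of $\mathcal F$ in $\|\cdot\|_Z$, of size at most $e^{H(\epsilon)}$, depending only on the unordered list. Let $\hat g$ be the least squares fit over this net to the first $m$ labelled points. Predict $\hat g(X)$.

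Some element of the net is within $\sqrt2\epsilon$ of $f$ in $\|\cdot\|_{\rm I}$. Comparing $\hat g$ with it, and using a Gaussian union bound, gives
$$\mathbb E\|\hat g-f\|_{\rm I}^2\le C\big(\epsilon^2+H(\epsilon)/m\big).$$
Given the unordered list, its first half is a uniformly random subset. The Chernoff bound, which also holds without replacement (Hoeffding, 1963), gives for each net element $g$
$$\mathbb P\big(\|g-f\|_Z^2>2\|g-f\|_{\rm I}^2+t\big)\le e^{-cmt}.$$
A union bound yields
$$\mathbb E\|\hat g-f\|_{\rm II}^2\le2\,\mathbb E\|\hat g-f\|_Z^2\le C\big(\epsilon^2+H(\epsilon)/m\big).$$
The fit is symmetric in the points of the second half, so the left side equals the risk at $X$. Choosing $\epsilon^2$ of the order stated in the theorem makes $H(\epsilon)\le Cn\epsilon^2$.

*Lower bound.* Let $1\le N\le\min(D-d,\sqrt n)$ be an integer, and write $x=(u,v)\in\mathbb R^d\times\mathbb R^{D-d}$. Under $P$, let $u$ be uniform on the cube $[0,1/(2\sqrt d)]^d$. Independently, let $v$ be one half of a uniformly chosen vector among the first $N$ coordinate vectors.

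Divide the cube into subcubes of side $h\asymp(N^2/n)^{1/(2s+d)}$, with lower corners $t_l$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and a small constant $\lambda>0$. For sign vectors $\omega_l\in\{\pm1\}^N$, padded with zeros, set
$$\phi_\omega(t)=\lambda h^{s+1}\sum_l\psi\Big(\frac{t-t_l}h\Big)\frac{\omega_l}{\sqrt N}.$$
Its $C^{s+1}$ norm is at most $C\lambda$. The normal fibre of its graph at $(t,\phi_\omega(t))$ is given by
$$u=\Phi_\omega(t,v):=t-D\phi_\omega(t)^\top\big(v-\phi_\omega(t)\big).$$
For $|v|\le10$, the map $(t,v)\mapsto(\Phi_\omega(t,v),v)$ is within $C\lambda$ of the identity in $C^s$. Since $s>1$, it has an inverse $(t_\omega(x),v)$ with bounded $C^s$ norm on $B_{10}$. These are operator-norm bounds and do not involve $D$. The tangent space at $t_\omega(x)$ is $C\lambda$-Lipschitz in $x$. For small $\lambda$, the function $f_\omega=\lambda\,(t_\omega)_1$ therefore lies in $\mathcal F$ and factors through the projection onto the graph.

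The term $D\phi_\omega^\top\phi_\omega=\frac12\nabla|\phi_\omega|^2$ does not depend on $\omega$. Put $t=t_\omega(x)$, $t'=t_{\omega'}(x)$ and $b=D(\phi_{\omega'}-\phi_\omega)(t)^\top v$. Then $\Phi_{\omega'}(t',v)-\Phi_{\omega'}(t,v)=b$, and so
$$|t'-t-b|\le C\lambda|b|.$$
For fixed $v$, the change of variables $u\mapsto t$ preserves the cube and has Jacobian $1+O(\lambda)$. Both $\mathbb E|b|^2$ and $\mathbb Eb_1^2$ are thus of order $\lambda^2h^{2s+d}N^{-2}\operatorname{Ham}(\omega,\omega')$, where $\operatorname{Ham}$ is Hamming distance. Fixing $\lambda$ small enough, we obtain
$$\|f_\omega-f_{\omega'}\|_{L^2(P)}^2\asymp h^{2s+d}N^{-2}\operatorname{Ham}(\omega,\omega')\asymp\operatorname{Ham}(\omega,\omega')/n.$$

Changing one sign gives bounded Kullback–Leibler divergence, and there are of order $Nh^{-d}$ signs. Project any estimator onto the nearest $f_\omega$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that, for some $\omega$, a constant fraction of the signs is wrong in expectation. The risk is therefore at least
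$$cNh^{-d}/n\asymp N^{\frac{2s-d}{2s+d}}\,n^{-\frac{2s}{2s+d}}.$$
Take $N=1$ if $2s<d$, and $N=\min(D-d,\lfloor\sqrt n\rfloor)$ otherwise. Since $D-d\ge D/(d+1)$, this is the stated bound. ∎

**Proof of Theorem 3.** Write $x=(x_1,x_2,x_3,x_4)$ with $x_l\in\mathbb R^m$. Put $u_l=|x_l|$ and $w_l=(1-|x_l|)_+$, and define
$$
F_0=\max\{u_1\wedge w_2,\ u_3\wedge w_4\},\qquad F_1=\max\{u_1\wedge w_2,\ u_3\wedge w_4,\ w_2\wedge w_4\}.
$$
Both are $1$-Lipschitz with values in $[0,1]$.

Fix $x$. Moving the block $x_l$ in $m-1$ directions orthogonal to itself traces out an affine subspace of codimension $3m+1$. Throughout that subspace, $u_l$ is at least its value at $x$, and $w_l$ is at most its value at $x$. For either function, choose a term attaining the maximum at $x$.

- If it is $u_1\wedge w_2$, move block 4. This term is unchanged and the others do not increase.
- If it is $u_3\wedge w_4$, move block 2, for the same reason.
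- If it is $w_2\wedge w_4=w_2$, move block 1. Only the first term changes, and it stays at most $w_2$.
- If it is $w_2\wedge w_4=w_4$, move block 3, for the same reason.

In each case the function is constant on the subspace.

If $F_1(x)>F_0(x)$, then $w_2,w_4>0$, $u_1<w_2$ and $u_3<w_4$. Hence $F_1-F_0$ vanishes outside $\{\max_l|x_l|\le1\}$. At the origin it equals $1$.

The functions $h^sF_i(x/h)$ belong to the class for $h\le1$. They differ by $h^s$ at the origin, and their squared $L^2(P)$ distance is at most $Ch^{2s+D}$. The two-point bound with $h=n^{-1/(2s+D)}$ proves the theorem. ∎
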